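# Low Effort, High Gain: Optimal High-Confidence Rates for Identifying Linear Systems from a Finite Class under an Expected Power Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a fully observed linear system with Gaussian noise must run before it can be picked out of a known finite class with error probability $\delta$. The horizon is fixed in advance, feedback is allowed, and the input power is bounded in expectation under every candidate. For unstable systems, the available lower and upper bounds can be exponentially far apart. We determine the order of the optimal horizon as $\delta\to0$ for every fixed class. With $\Lambda=\log(1/\delta)$, it is one of
$$\Lambda,\qquad \Lambda^{\frac1{2m+1}},\qquad \Lambda^{\frac1{2m}}(\log\Lambda)^{1-\frac1{2m}},\qquad \log\Lambda,$$
where $m$ is a pole order. In the last regime we also find the exact leading constant. It can depend on unstable modes that the input cannot reach, and it exceeds the Kullback–Leibler prediction by a factor of at most three, which is attained. An algorithm whose expected total input energy tends to zero comes arbitrarily close to this constant. In contrast, open-loop inputs always need order $\Lambda$ samples, as does feedback whose power is bounded on every trajectory.

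## 1 Introduction

In fault diagnosis and switching control, a learner often knows that the plant is one of finitely many linear systems and must determine which, with a very small risk of error. Instability should help, because it amplifies the disagreement between the candidates. It is less clear whether this help survives at high confidence, where the learner must also succeed on the rare trajectories that fail to grow.

Chatzikiriakos, Jamieson and Iannelli (2025), hereafter CJI, study this problem under a bound on the expected input power. They derive a Kullback–Leibler (KL) lower bound, the open-loop oracle input that optimizes it, and a certainty-equivalent algorithm that needs $O(\log(1/\delta))$ samples. For explosive systems their lower bound can be of order $\log\log(1/\delta)$, and their Remark 4.1 notes that instability widens the gap. Other guarantees for finite classes also have logarithmic dependence on $1/\delta$ (Chatzikiriakos and Iannelli, 2024, 2026). Appendix A discusses further work. This leaves three questions.

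- **Q1)** What is the optimal dependence on $\delta$ without a stability assumption?
- **Q2)** How much can the KL lower bound be improved?
- **Q3)** Which inputs attain the optimum, and how much energy do they use?

We answer them for a fixed class, a fixed horizon and an expected power constraint, as $\delta\to0$.

1. We prove a non-asymptotic lower bound for arbitrary feedback (Theorem 3.1). One choice of its free parameter recovers the two-system KL bound up to absolute constants.
2. We match its order for every finite class, and its leading constant when every pair of candidates is explosive in the sense of Definition 1 (Theorem 4.2). In that case the KL bound can be improved by a factor of three, and by no more.
3. In the explosive case, a nearly optimal algorithm applies no input at all with probability tending to one (Theorem 4.1). It is exponentially faster than every open-loop design, including the oracle input of CJI, and than their adaptive algorithm (Proposition 3.3).

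*Notation.* We write $\Lambda=\log(1/\delta)$ and $a_+=\max\{a,0\}$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\sigma_l$ is the $l$-th largest singular value. Capitals $U,W,Z$ denote stacked sequences. Constants in asymptotic notation may depend on the class, the power bound and fixed algorithm parameters.

## 2 Preliminaries

The data come from one trajectory of
$$x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_0=0,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_n).$$
A known positive definite noise covariance reduces to this case by a change of coordinates. The pair $(A_*,B_*)$ belongs to a known set $\mathcal S=\{\theta_0,\dots,\theta_N\}$ of distinct systems $\theta_i=(A_i,B_i)$, with $N\ge1$.

Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$ and an independent random seed. An algorithm with horizon $T$ chooses $\mathcal F_t$-measurable inputs $u_t$ for $t<T$ and returns an $\mathcal F_T$-measurable estimate $\hat\theta$. Its law under $\theta_i$ is $\mathbb P_i$.

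Fix an ordered pair $(i,j)$ with $i\ne j$. We omit the pair from the notation when it is clear. Put $\Delta A=A_i-A_j$, $\Delta B=B_i-B_j$, and
$$z_t=\Delta A\,x_t+\Delta B\,u_t,\qquad Q_{ij}(t)=\sum_{s<t}\|z_s\|^2 .$$
The learner can compute $Q_{ij}=Q_{ji}$ from the data. Under $\theta_i$, the noise and the input reach $z$ through the transfer functions
$$H(\zeta)=\Delta A(\zeta I-A_i)^{-1},\qquad G(\zeta)=H(\zeta)B_i+\Delta B .$$
Let $\mathbf H_T,\mathbf G_T$ be their lower triangular block Toeplitz matrices with $T$ block rows. For $s<t$, their $(t,s)$ blocks are $\Delta A\,A_i^{t-1-s}$ and $\Delta A\,A_i^{t-1-s}B_i$. Their diagonal blocks are $0$ and $\Delta B$. Under $\mathbb P_i$, for any feedback law,
$$Z=\mathbf G_TU+\mathbf H_TW. \tag{1}$$
For $\lambda\ge0$ we set $\psi_0=0$ and
$$\psi_h(\lambda)=\tfrac12\log\det\big(I+\lambda\mathbf H_h^\top\mathbf H_h\big).$$

Let $P\in\mathbb R^{d\times n}$ have orthonormal rows and kernel $\bigcap_{t\ge0}\ker(\Delta A\,A_i^t)$. Then $PA_i=\bar AP$ and $\Delta A=\bar CP$ for an observable pair $(\bar A,\bar C)$. Put $\bar B=PB_i$. We call the eigenvalues of $\bar A$, with algebraic multiplicity, the *visible modes*. As a set, they are the poles of $H$.

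**Definition 1 (Types of pairs).**

- The pair is *plain* if $G\equiv0$ or all visible modes lie in the open unit disc.
- It is *marginal* if $G\not\equiv0$ and $\bar A$ has spectral radius one. Then $m\ge1$ and $k\in\{0,\dots,m\}$ denote the largest pole orders on the unit circle of $H$ and $G$, respectively.
- It is *explosive* if $G\not\equiv0$ and $\bar A$ has spectral radius greater than one. Then $e^{\alpha_1}\ge\dots\ge e^{\alpha_q}>1$ denote the moduli of the visible modes outside the unit circle, and $e^\beta$ is the maximum of $1$ and the moduli of the poles of $G$.

For an explosive pair, define
$$\phi(s,\rho)=\sum_{l=1}^q\big[(\alpha_l-\rho)_+-(\alpha_ls-\rho)_+\big]=\sum_{l=1}^q\min\{\alpha_l(1-s),(\alpha_l-\rho)_+\}.$$
Its *effective growth rate* $r=r_{ij}$ is the solution of
$$2r=\max_{s\in[0,1]}\{2\beta s+\phi(s,r)\}. \tag{2}$$
The right side is continuous and nonincreasing in $r$. It is positive at $r=0$ and equals $2\beta\le2\alpha_1$ at $r=\alpha_1$. So the solution exists and is unique. Taking $s=1$ and $s=0$ gives
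$$\max\{\beta,\alpha_1/3\}\le r\le\alpha_1,\qquad r=\alpha_1\iff\beta=\alpha_1. \tag{3}$$

We attach a characteristic time to each pair.

| Type of $(i,j)$ | $T_{ij}(\delta)$ |
|---|---|
| plain | $\Lambda$ |
| marginal, $k=m$ | $\Lambda^{1/(2m+1)}$ |
| marginal, $k<m$ | $\Lambda^{1/(2m)}(\log\Lambda)^{1-1/(2m)}$ |
| explosive | $(\log\Lambda)/(2r_{ij})$ |

## 3 Can feedback exploit instability?

We use the power constraint of CJI and require it under every candidate.

**Assumption 1 (Expected power).** For a fixed $\gamma>0$ and all $i$, $\ \mathbb E_i\sum_{t<T}\|u_t\|^2\le\gamma^2T$.

### 3.1 Sample complexity lower bounds

**Definition 2.** An algorithm is *$\delta$-correct* if $\mathbb P_i(\hat\theta\ne\theta_i)\le\delta$ for all $i$. The sample complexity $T^*(\delta)$ is the smallest horizon of a $\delta$-correct algorithm that satisfies Assumption 1.

For two systems, and up to an indexing convention, Theorem 3.1 of CJI reads
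$$\gamma^2T\|\mathbf G_T\|^2+\|\mathbf H_T\|_F^2\ge2\log\frac1{2.4\,\delta}. \tag{4}$$
The left side measures average information. Errors, however, are concentrated on trajectories where the noise provides little information. The next bound focuses on those trajectories and limits the power that a causal learner can direct to them.

**Theorem 3.1.** *Fix a pair $(i,j)$ and $\lambda\ge0$. Let $\mathbf K$ be block diagonal with blocks $e^{(\psi_T(\lambda)-\psi_{T-t}(\lambda))/2}I$ for $t=0,\dots,T-1$. Every $\delta$-correct algorithm with horizon $T$ and $\mathbb E_i\|U\|^2\le\gamma^2T$ satisfies*
$$4\gamma^2T\|\mathbf G_T\mathbf K\|^2+4\operatorname{tr}\!\big(\mathbf H_T(I+\lambda\mathbf H_T^\top\mathbf H_T)^{-1}\mathbf H_T^\top\big)+2\psi_T(\lambda)\ \ge\ \log\frac1{32\,\delta}. \tag{5}$$

At $\lambda=0$ this is (4) up to absolute constants. Choosing $\lambda$ according to the type of the pair gives the characteristic times.

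**Corollary 3.2.** *For every pair, $T^*(\delta)=\Omega(T_{ij}(\delta))$ as $\delta\to0$. For an explosive pair, $T^*(\delta)\ge(1-o(1))\,T_{ij}(\delta)$.*

Equation (2) has the following informal reading. Suppose that the learner needs $Q_{ij}\approx e^{2rT}$. With $sT$ steps left, the noise is still at risk of falling short with probability about $e^{-\phi(s,r)T}$. A pulse that covers the shortfall costs energy about $e^{2(r-\beta s)T}$. An early pulse is cheaper, but a late pulse is needed less often. The maximum in (2) selects the best time to intervene.

Many natural excitation schemes obey a much stronger lower bound.

**Proposition 3.3.** *Let a $\delta$-correct algorithm with horizon $T$ have expected energy $\eta<\infty$ when it is run on the system $(A,B)=(0,0)$, which need not belong to $\mathcal S$. Then*
$$2T\max_i\|A_i\|_F^2+2\eta\max_i\|B_i\|^2\ge\log\frac1{4\delta}.$$

Thus $T=\Omega(\Lambda)$ whenever $\eta\le\gamma^2T$. This covers every open-loop input satisfying Assumption 1, and every feedback law with $\|U\|^2\le\gamma^2T$ on all trajectories. It also covers the certainty-equivalent rule of CJI over whole epochs, since that rule respects its budget on any system.

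**Remark 3.1.** Theorem 3.1 and Proposition 3.3 also apply, with $2\delta$ in place of $\delta$, to a $\delta$-correct sequential algorithm that stops by time $T$ with $\mathbb P_i$-probability at least $1-\delta$. Restrict the class to $\{\theta_i,\theta_j\}$, and answer $\theta_i$ exactly when the algorithm has stopped with that answer by time $T$.

The proofs for this subsection are in Appendix B.

**Example 3.1.** For $a,b>0$, let
$$A_0=\begin{bmatrix}a&0\\0&b\end{bmatrix},\qquad A_1=-A_0,\qquad B_0=B_1=\begin{bmatrix}0\\1\end{bmatrix}.$$
Both modes are visible, and only the second is reachable. Put $\alpha=(\log a)_+$ and $\beta=(\log b)_+$. The two ordered pairs have the same characteristic time.

| Parameters | $T_{01}(\delta)$ |
|---|---|
| $a,b<1$ | $\Lambda$ |
| $b<a=1$ | $\sqrt{\Lambda\log\Lambda}$ |
| $a\le b=1$ | $\Lambda^{1/3}$ |
| $b>1$ and $\alpha\le2\beta$ | $\dfrac1{2\beta}\log\Lambda$ |
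| $\alpha>2\beta$ | $\dfrac{3\alpha-2\beta}{2\alpha^2}\log\Lambda$ |

In the fourth row, $2\beta s+\phi(s,\beta)\le2\beta s+\alpha(1-s)\le2\beta$, so $r=\beta$. In the last row, the maximum in (2) is attained at $s=r/\alpha$, which gives $2r=2\beta r/\alpha+\alpha-r$.

### 3.2 Sample complexity upper bounds

Our algorithms apply pulses that must work against several alternatives at once. A finite search over amplitudes prevents cancellation.

**Lemma 3.4.** *Let $(a_l,g_l)$, $l=1,\dots,M$, be couples of vectors, each in a space with norm $|\cdot|_l$. Some $\nu\in\{0,\dots,M\}$ satisfies*
$$|a_l+\nu g_l|_l\ge\frac{\max\{|a_l|_l,|g_l|_l\}}{2M+1}\qquad\text{for all }l.$$

Suppose that $G\not\equiv0$ for every pair. Choose a unit vector $v$ such that, for every pair,
$$g_{ij}=\big(\Delta Bv,\ \Delta A\,B_iv,\ \dots,\ \Delta A\,A_i^{n-1}B_iv\big)\ne0.$$
By the Cayley–Hamilton theorem, this only requires avoiding finitely many proper subspaces. Let $b_0$ be a sufficiently large constant depending on $\mathcal S$.

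> **Algorithm 1: Closing test at level $L$, started at a fixed time $t$**
>
> 1. Let $\theta_{\hat\imath}$ be a maximum likelihood estimate (MLE) at time $t$. If $Q_{\hat\imath j}(t)\ge L$ for all $j\ne\hat\imath$, apply zero input for $n+1$ steps and return $\theta_{\hat\imath}$.
> 2. Otherwise put $a_{ij}=(\Delta A\,A_i^sx_t)_{s=0}^n$. Take $\nu$ from Lemma 3.4 for the $N(N+1)$ couples $(a_{ij},\,b_0\sqrt L\,g_{ij})$. Apply $u_t=\nu b_0\sqrt L\,v$, followed by $n$ zeros. Return the MLE at time $t+n+1$.

**Lemma 3.5.** *Suppose that $G\not\equiv0$ for every pair. For any preceding inputs, any $L>0$ and any $i$, Algorithm 1 errs with $\mathbb P_i$-probability at most $4Ne^{-L/8}$. It uses energy $O(L)$, and it reaches Step 2 with probability at most*
$$\mathbb P_i\Big(\min_{j\ne i}Q_{ij}(t)<L\Big)+Ne^{-L/8}.$$

It therefore suffices to collect information $L$ with failure probability $O(1/L)$. The closing test then gives error $e^{-\Omega(L)}$ at bounded expected cost. The idea of spending high power on a rare event comes from feedback communication (Appendix A).

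**Theorem 3.6.** *If some pair is not explosive, then $T^*(\delta)=O(\max_{i\ne j}T_{ij}(\delta))$ as $\delta\to0$.*

The proofs for this subsection are in Appendix C.1–C.3.

## 4 A feedback algorithm for explosive classes

Now suppose that every pair is explosive. Fix $0<\rho<\min_{i\ne j}r_{ij}$, and set
$$L=8\log(4N/\delta),\qquad T=\lceil(\log L)/(2\rho)\rceil .$$
The algorithm first obtains a provisional estimate. It then checks each alternative at most once, at a time suggested by (2), and intervenes only if the noise may fail to exclude it.

The following objects are computed in advance for each possible provisional estimate $\theta_i$. A subscript $j$ refers to the pair $(i,j)$.

**Checkpoints.** Choose $s_j$ such that
$$2\rho<2\beta_js_j+\phi_j(s_j,\rho). \tag{6}$$
Since $\rho<r_{ij}$, equation (2) and continuity show that this holds on an open subinterval of $(0,1)$. For the alternatives with $\beta_j>0$, choose distinct values $s_j\in(0,1)$. If $\beta_j=0$, take $s_j=0$, which satisfies (6) because $\phi$ is nonincreasing in $s$. Put $h_j=\lfloor s_jT\rfloor$. For small $\delta$, the $h_j$ with $\beta_j>0$ are positive and distinct.

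**Norms.** Define
$$\Gamma_{j,h}=\sum_{p<h}\bar A_j^p(\bar A_j^p)^\top,\qquad |y|_j^2=y^\top(LI+\Gamma_{j,h_j})^{-1}y .$$
A prediction is large in this norm when it dominates both the target $\sqrt L$ and the noise still to come.

**Pulses.** If $\beta_j>0$, let $v_j$ be a top right singular vector of $\bar A_j^{h_j-1}\bar B_j$, of unit length. Put
$$\kappa_j=T\big/\,|\bar A_j^{h_j-1}\bar B_jv_j|_j .$$

> **Algorithm 2: Identification with rare pulses**
>
> 1. Apply zero input for $\lceil\sqrt T\rceil$ steps. Run Algorithm 1 at level $T^2$ and call its output $\theta_i$.
> 2. Count time from $t=0$ again, and write $y_j(t)=\bar A_j^{T-t}P_jx_t$. For $0\le t<T$ apply zero input, except when $t=T-h_j$ for some $j$ with $\beta_j>0$ and $|y_j(t)|_j<T$. In that case apply $u_t=\nu\kappa_jv_j$. Here $\nu$ comes from Lemma 3.4 for the $N$ couples $\big(y_l(t),\ \kappa_j\bar A_l^{h_j-1}\bar B_lv_j\big)$, $l\ne i$, with the norms $|\cdot|_l$.
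> 3. Apply zero input for $n$ steps. Run Algorithm 1 at level $L$, using all the data, and return its output.

**Theorem 4.1.** *Suppose that every pair is explosive, and fix $0<\rho<\min r_{ij}$. For all sufficiently small $\delta$, Algorithm 2 is $\delta$-correct and satisfies Assumption 1. As $\delta\to0$:*

1. *Its horizon is $(1+o(1))(\log\Lambda)/(2\rho)$.*
2. *On every trajectory it applies at most $N+2$ nonzero inputs, of total energy $O(\Lambda)$.*
3. *Under every $\theta_i$, its expected total energy and its probability of applying any nonzero input tend to zero.*

The proof is in Appendix C.4. The worst-case energy in the second claim has optimal order, by Proposition 3.3.

Combining Corollary 3.2 with Theorems 3.6 and 4.1, and letting $\rho$ increase to $\min r_{ij}$, gives the main result.

**Theorem 4.2 (Optimal sample complexity).** *For every fixed finite class $\mathcal S$ and every $\gamma>0$, as $\delta\to0$,*
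$$T^*(\delta)=\Theta\Big(\max_{i\ne j}T_{ij}(\delta)\Big).$$
*If every pair is explosive, then*
$$\lim_{\delta\to0}\frac{T^*(\delta)}{\log\log(1/\delta)}=\frac1{2\min_{i\ne j}r_{ij}} .$$

This determines how far (4) can be improved. For an explosive pair, the left side of (4) is $e^{2\alpha_1T+o(T)}$, so the KL bound has $\alpha_1$ in place of $r$. By (3), it gives the right constant for the pair exactly when $G$ has a pole of modulus $e^{\alpha_1}$, and it never loses more than a factor of three. For a marginal pair it has the right order when $k=m$, and it misses the factor $(\log\Lambda)^{1-1/(2m)}$ when $k<m$.

**Example 3.1 (continued).** If $b\le1<a$, then $T^*(\delta)\sim3\log\Lambda/(2\log a)$, so the factor of three is attained. If $1<b<a\le b^2$, the KL bound is governed by $a$, yet the true leading constant does not depend on $a$ at all. In both cases, open-loop inputs need order $\Lambda$ samples while feedback needs order $\log\Lambda$.

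## 5 Conclusion

Under an expected power constraint, the high-confidence sample complexity of a finite class is determined, up to constants, by two transfer functions per pair of candidates. For explosive classes, a few rarely used pulses give an exponential gain over open-loop design, and equation (2) gives the exact constant.

These gains require a correctly specified class. Proposition 3.3 shows that an algorithm with horizon $o(\Lambda)$ must exceed the power budget on the zero system. The matching upper bounds are asymptotic for a fixed class, and we have not optimized their dependence on $N$ or $n$. The leading constants for plain and marginal classes, and the optimal expected stopping time, are not determined here.

## Appendix A: Related works

**Finite sample identification.** The closest work is CJI, from which we take the model, the power constraint and the Toeplitz description of prediction errors. Their lower bound follows the change-of-measure method of Jedra and Proutiere (2019). Finite classes with Gaussian excitation are treated by Chatzikiriakos and Iannelli (2024, 2026) and Muehlebach et al. (2025).

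For least squares on explosive systems, Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019) recognized that small-ball probabilities govern the dependence on $\delta$. Theorem 3.1 quantifies how much of this obstruction a controller with limited expected power can remove. Lemma D.4 is a discrete counterpart of small-ball estimates for integrated Brownian motion (Chen and Li, 2003).

**Experiment design.** Planning with a provisional estimate goes back to Chernoff (1959). Wagenmaker and Jamieson (2020) and Ito and Proutiere (2026) design inputs for estimating stable systems over continuous classes. Noom et al. (2024) compute feedback inputs for model discrimination by minimizing Bhattacharyya bounds. For two memoryless hypotheses with finitely many actions, feedback does not improve the fixed-horizon error exponent (Hayashi, 2009; Nitinawarat et al., 2013). A doubly exponential gain, in a different model, is known for quantum channels (arXiv:2612.49008).

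**Feedback communication.** Doubly exponential reliability under expected power originates with Schalkwijk and Kailath (1966). Rare high-energy retransmissions, and the difference between expected and pathwise constraints, are developed by Gallager and Nakiboğlu (2010) and Kim et al. (2011). Algorithm 1 borrows this device. A transmitter knows the message and can detect decoding errors, whereas our learner must trigger its pulses from the observed information $Q_{ij}$. To our knowledge, the bound (5), the rate (2) and the classification in Theorem 4.2 are new.

## Appendix B: Proofs of the lower bounds

The auxiliary lemmas used below are proved in Appendix D.

### B.1 Proof of Theorem 3.1

Write $\psi_h=\psi_h(\lambda)$, and regard $w_t=x_{t+1}-A_ix_t-B_iu_t$ as a function of the data. By Lemma D.1(a),
$$Y=\exp\big(\psi_T-\tfrac\lambda2\|\mathbf H_TW\|^2\big)$$
has $\mathbb P_i$-mean one. Define $d\tilde{\mathbb P}=Y\,d\mathbb P_i$. Under $\tilde{\mathbb P}$, the vector $W$ is centered Gaussian with covariance $(I+\lambda\mathbf H_T^\top\mathbf H_T)^{-1}$. Hence $\tilde{\mathbb E}\|\mathbf H_TW\|^2$ equals the trace in (5).

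**Power under the new measure.** The last $T-t$ blocks of $\mathbf H_TW$ equal an $\mathcal F_t$-measurable vector plus $\mathbf H_{T-t}(w_t,\dots,w_{T-1})$. Discarding the other blocks and applying Lemma D.1(a) gives
$$\mathbb E_i[Y\mid\mathcal F_t]\le e^{\psi_T-\psi_{T-t}}.$$
Since $u_t$ is $\mathcal F_t$-measurable, $\tilde{\mathbb E}\|u_t\|^2\le e^{\psi_T-\psi_{T-t}}\,\mathbb E_i\|u_t\|^2$. Thus $\tilde{\mathbb E}\|\mathbf K^{-1}U\|^2\le\gamma^2T$, and (1) yields
$$V:=\tilde{\mathbb E}\|Z\|^2\le2\gamma^2T\|\mathbf G_T\mathbf K\|^2+2\,\tilde{\mathbb E}\|\mathbf H_TW\|^2. \tag{7}$$

**An event with little evidence.** Markov's inequality gives $\tilde{\mathbb P}(\|Z\|^2\le2V)\ge\frac12$. Because $Y\le e^{\psi_T}$, this event has $\mathbb P_i$-probability at least $\frac12e^{-\psi_T}$. By Lemma D.2 and Markov's inequality,
$$\mathbb P_i\big(\langle Z,W\rangle-\tfrac12\|Z\|^2>\psi_T+\log4\big)\le\tfrac14e^{-\psi_T}.$$
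So there is an event $\mathcal E$ with $\mathbb P_i(\mathcal E)\ge\frac14e^{-\psi_T}$ on which
$$\log\frac{d\mathbb P_i}{d\mathbb P_j}=\tfrac12\|Z\|^2+\langle Z,W\rangle\le2V+\psi_T+\log4 .$$
Correctness now implies
$$2\delta\ge\mathbb P_i(\mathcal E,\hat\theta\ne\theta_i)+\mathbb P_j(\mathcal E,\hat\theta=\theta_i)\ge\tfrac14e^{-2V-\psi_T}\,\mathbb P_i(\mathcal E)\ge\tfrac1{16}e^{-2V-2\psi_T}.$$
Take logarithms and substitute (7). ∎

### B.2 Proof of Corollary 3.2

The left side of (5) is finite for each $T$, so $T=T^*(\delta)\to\infty$. For $\lambda>0$, the inequality $x/(1+x)\le\log(1+x)$ bounds the trace in (5) by $2\psi_T/\lambda$. Hence
$$\Lambda\le4\gamma^2T\|\mathbf G_T\mathbf K\|^2+(2+8/\lambda)\,\psi_T(\lambda)+\log32. \tag{8}$$

**Plain pairs.** If $G\equiv0$, use (8) with $\lambda=1$ and Lemma D.3. If all visible modes are stable, use (5) with $\lambda=0$, noting that $\|\mathbf G_T\|=O(1)$ and $\|\mathbf H_T\|_F^2=O(T)$. In both cases $\Lambda=O(T)$.

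**Marginal pairs with $k=m$.** Taking $\lambda=0$ in (5) and using Lemma D.4 gives $\Lambda=O(T^{2m+1})$.

**Marginal pairs with $k<m$.** Let $h=\lceil c_0T/\log T\rceil$ and $\lambda=h^{-2m}$. If $c_0$ is a large constant, Lemma D.4 gives $\psi_T(\lambda)\le\frac12\log T$. Then $\|\mathbf K\|^2\le\sqrt T$, and (8) gives
$$\Lambda=O\big(T^{2k+3/2}+h^{2m}\log T\big)=O\Big(\frac{T^{2m}}{(\log T)^{2m-1}}\Big).$$
In particular $\log T=\Omega(\log\Lambda)$, and so $T^{2m}=\Omega(\Lambda(\log\Lambda)^{2m-1})$.

**Explosive pairs.** Let $\lambda=e^{-2rT}$. Block column $T-h$ of $\mathbf G_T$ has norm at most $e^{\beta h+o(T)}$, uniformly in $1\le h\le T$. Lemma D.5 gives $\psi_T-\psi_h=T\phi(h/T,r)+o(T)$, also uniformly. By (2),
$$\|\mathbf G_T\mathbf K\|^2\le\sum_{h=1}^Te^{2\beta h+T\phi(h/T,r)+o(T)}\le e^{2rT+o(T)}.$$
Since $\psi_T=O(T)$, inequality (8) gives $\log\Lambda\le2rT+o(T)$. ∎

### B.3 Proof of Proposition 3.3

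Let $\mathbb P_\emptyset$ be the law of the algorithm on the system $(0,0)$. Under it, $x_t\sim\mathcal N(0,I)$ for $t\ge1$. The chain rule gives
$$\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_i)=\tfrac12\,\mathbb E_\emptyset\sum_{t<T}\|A_ix_t+B_iu_t\|^2\le T\|A_i\|_F^2+\eta\|B_i\|^2.$$
For some $i\in\{0,1\}$, the event $\{\hat\theta\ne\theta_i\}$ has $\mathbb P_\emptyset$-probability at least $\frac12$. Its $\mathbb P_i$-probability is at most $\delta$. By data processing, the divergence is at least $\frac12\log(1/\delta)-\log2$. ∎

## Appendix C: Proofs of the upper bounds

### C.1 Proof of Lemma 3.4

Fix $l$ and let $\epsilon=\max\{|a_l|_l,|g_l|_l\}/(2M+1)$. Suppose that two distinct values of $\nu$ give $|a_l+\nu g_l|_l<\epsilon$. Then $|g_l|_l<2\epsilon$ and $|a_l|_l<(2M+1)\epsilon$, which contradicts the definition of $\epsilon$. So each $l$ excludes at most one of the $M+1$ values. ∎

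### C.2 Proof of Lemma 3.5

If Step 1 returns $\theta_j\ne\theta_i$, then $\theta_j$ is at least as likely as $\theta_i$ and $Q_{ij}(t)\ge L$. By Lemma D.2, this has probability at most $Ne^{-L/8}$.

If Step 2 is reached although $\min_{j\ne i}Q_{ij}(t)\ge L$, then the MLE at time $t$ is wrong, and the same bound applies. This proves the claim about reaching Step 2. With $M=N(N+1)$, the pulse has energy at most $M^2b_0^2L$.

In Step 2, under $\mathbb P_i$,
$$(z_t,\dots,z_{t+n})=a_{ij}+\nu b_0\sqrt L\,g_{ij}+\mathbf H_{n+1}W',$$
where $W'$ is standard Gaussian and independent of $\mathcal F_t$. Let $c_0\ge1$ bound $\|\mathbf H_{n+1}\|_F$ for all pairs. Choose $b_0$ so that $b_0\|g_{ij}\|/(2M+1)\ge1+c_0$ for all pairs. By Lemma 3.4, the first two terms sum to a vector of norm at least $(1+c_0)\sqrt L$.

By Lemma D.1(b), the noise term exceeds $c_0\sqrt L$ in norm with probability at most $\sqrt2e^{-L/4}$. Otherwise $Q_{ij}(t+n+1)\ge L$, and Lemma D.2 applies again. The total error is at most
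$$N\big(2e^{-L/8}+\sqrt2e^{-L/4}\big)\le4Ne^{-L/8}.\qquad∎$$

### C.3 Proof of Theorem 3.6

**Some pair is plain.** We need $T^*=O(\Lambda)$, the order already obtained in earlier work. Apply $u_t=\gamma v$, where $v$ is a unit vector with $\Delta Bv\ne0$ whenever $\Delta B\ne0$.

If $\Delta A=0$, then $Q_{ij}(T)$ is a positive multiple of $T$. Otherwise $\psi_2(1)>0$, so Lemma D.3 gives $\psi_T(1)\ge cT$ and $\mathbb P_i(Q_{ij}(T)\le cT)\le e^{-cT/2}$ for some $c>0$ and all $T\ge2$. By Lemma D.2, the MLE errs with probability $e^{-\Omega(T)}$.

**No pair is plain and some pair is marginal.** Let $L=8\log(4N/\delta)$ and $T=\lceil c_0\max T_{ij}(\delta)\rceil$. Given any $\epsilon>0$, a large enough constant $c_0$ ensures that, for small $\delta$, every marginal pair satisfies
$$L\le\epsilon T^{2m+1}\ \text{ if }k=m,\qquad L\le\frac{\epsilon T^{2m}}{(\log T)^{2m-1}}\ \text{ if }k<m. \tag{9}$$

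We first choose one deterministic input for all $M=N(N+1)$ pairs. Let $U_{ij}$ be a unit top right singular vector of $\mathbf G_T$, and let $X$ be standard Gaussian on the span of these vectors. Then
$$\mathbb P\big(|\langle X,U_{ij}\rangle|\le\tfrac1{2M}\big)<\tfrac1{2M},\qquad\mathbb P(\|X\|^2>2M)\le\tfrac12.$$
Some realization avoids all these events. Rescaling it gives an input $U$ with
$$\|U\|^2=\gamma^2T/2,\qquad\|\mathbf G_TU\|\ge(2M)^{-3/2}\|\mathbf G_T\|\,\|U\|\quad\text{for all pairs}.$$
Apply $U$, and then Algorithm 1 at level $L$. We claim that $\mathbb P_i(Q_{ij}(T)<L)=O(1/L)$ for every pair, if $\epsilon$ is small.

- *Marginal, $k=m$.* Lemma D.4 gives $\|\mathbf G_TU\|^2\ge cT^{2m+1}$ and $\|\mathbf H_T\|_F^2=O(T^{2m})$. If $\epsilon\le c/4$, then $Q_{ij}(T)<L$ forces $\|\mathbf H_TW\|^2\ge cT^{2m+1}/4$. By Lemma D.1(b), this has probability $e^{-\Omega(T)}$.
- *Marginal, $k<m$.* Let $h=\lfloor c_1T/\log T\rfloor$ and $\lambda=h^{-2m}$. For a small constant $c_1$, Lemma D.4 gives $\psi_T(\lambda)\ge(2m+1)\log T$. For small $\epsilon$, (9) gives $\lambda L/2\le\log T$. Lemma D.3 bounds the probability by $T^{-2m}=O(1/L)$.
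- *Explosive.* Lemmas D.3 and D.5 bound the probability by $2\sqrt L/\|\mathbf H_T\|=e^{-\Omega(T)}$.

Since $L$ is at most polynomial in $T$, the claim follows. By Lemma 3.5, the error is at most $\delta$ and the expected energy is $\gamma^2T/2+O(1)$. So Assumption 1 holds for small $\delta$. ∎

### C.4 Proof of Theorem 4.1

Correctness follows from Lemma 3.5, applied to the last call of Algorithm 1. The horizon is $T+O(\sqrt T)$, which gives the first claim. There are at most $N$ pulses in Step 2 and one in each closing test. It remains to bound their sizes and probabilities. Throughout, $\log L=2\rho T+O(1)$ and the true system is $\theta_i$.

**(a) The provisional estimate.** Let $T_0=\lceil\sqrt T\rceil$. By Lemmas D.3 and D.5,
$$\mathbb P_i\big(Q_{ij}(T_0)<T^2\big)\le2T/\|\mathbf H_{T_0}\|=e^{-\Omega(\sqrt T)}.$$
By Lemma 3.5, the first pulse has energy $O(T^2)$ and probability $e^{-\Omega(\sqrt T)}$. The provisional estimate is wrong with probability at most $4Ne^{-T^2/8}$.

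**(b) Pulse sizes.** Fix any pair with $\beta>0$, drop its subscript, and put $g=\bar A^{h-1}\bar Bv$. Let $A_{\rm r}$ be the restriction of $\bar A$ to the reachable subspace of $(\bar A,\bar B)$. This restriction gives a minimal realization of $G$, so $A_{\rm r}$ has spectral radius $e^\beta$. The subspace is spanned by the columns of $\bar A^p\bar B$ for $p<d$. Therefore
$$e^{\beta(h-1)}\le\|A_{\rm r}^{h-1}\|=O\big(\|\bar A^{h-1}\bar B\|\big)=O(\|g\|).$$

Let $\Pi$ be the spectral projection of $\bar A$ for the eigenvalues of modulus at most $e^\beta$. Its range contains the reachable subspace, so $\Pi g=g$. For $f=\Pi^\top g$ we have $f^\top g=\|g\|^2$ and
$$f^\top(LI+\Gamma_h)f\le\|g\|^2\Big(L\|\Pi\|^2+\sum_{p<h}\|\Pi\bar A^p\|^2\Big)\le\|g\|^2e^{o(T)}\big(L+e^{2\beta h}\big).$$
By Cauchy–Schwarz, $|g|^2\ge(f^\top g)^2/f^\top(LI+\Gamma_h)f$. Combining these bounds gives
$$\kappa_j^2\le e^{o(T)}\big(1+e^{2(\rho-\beta_js_j)T}\big). \tag{10}$$
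As $\rho>0$ and $\beta_js_j>0$, this is at most $L$ for small $\delta$. The second claim follows. Moreover, a wrong provisional estimate contributes only $O(Le^{-T^2/8})=o(1)$ to the expected energy.

In (c) and (d) we condition on any history of Step 1 that returns $\theta_i$. On the clock of Step 2,
$$y_j(t)=y_j(0)+\sum_{\tau<t}\bar A_j^{T-1-\tau}\big(\bar B_ju_\tau+P_jw_\tau\big). \tag{11}$$

**(c) Pulse probabilities.** At $t=T-h_j$, the noise part of (11) is Gaussian with covariance $\Sigma=\Gamma_{j,T}-\Gamma_{j,h_j}$. The input part depends on the noise, but it lies in a fixed set of at most $(N+1)^N$ vectors. This is because the pulse times and directions are fixed, and each pulse has at most $N+1$ possible amplitudes.

Put $S=LI+\Gamma_{j,h_j}$. For each possible input part, apply Lemma D.1(a) with $\lambda=T^{-2}$, after multiplying by $S^{-1/2}$. For a $d\times d$ matrix $X\succeq0$ we have $\det(I+T^{-2}X)\ge T^{-2d}\det(I+X)$. A union bound and Lemma D.5 then give
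$$\mathbb P_i\big(|y_j(T-h_j)|_j<T\big)\le(N+1)^Ne^{1/2}\,T^d\sqrt{\frac{\det S}{\det(S+\Sigma)}}=e^{-T\phi_j(s_j,\rho)+o(T)}. \tag{12}$$
This also holds when $h_j=0$.

If $\beta_j>0$, then (10) and (12) bound the expected energy at checkpoint $j$ by
$$e^{o(T)}\Big(e^{-T\phi_j(s_j,\rho)}+e^{T(2\rho-2\beta_js_j-\phi_j(s_j,\rho))}\Big).$$
The first exponent is negative because $s_j<1$ and $\rho<r_{ij}\le\alpha_1$. The second is negative by (6). So both the expected energy and the probability of this pulse tend to zero.

**(d) Information collected.** Put $c_*=1/(2N+1)$. We show that, for each $j\ne i$, except with probability $o(1/L)$,
$$|y_j(T)|_j\ge c_*^NT/2. \tag{13}$$
If $\beta_j=0$, this follows from (12), since $h_j=0$ and $\phi_j(0,\rho)>2\rho$.

Suppose that $\beta_j>0$. After adding the input at checkpoint $j$, and before adding that step's noise, the prediction has $|\cdot|_j$-norm at least $c_*T$. Indeed, either its norm was already at least $T$, or Lemma 3.4 and the definition of $\kappa_j$ apply. Again by Lemma 3.4, each of the at most $N-1$ later pulses preserves at least a fraction $c_*$ of the current norm.

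The checkpoints divide the remaining time into at most $N$ deterministic intervals. The noise added to (11) in each interval is centered Gaussian with covariance at most $\Gamma_{j,h_j}$. Its expected squared $|\cdot|_j$-norm is therefore at most $n$. By Lemma D.1(b), all these increments have norm at most $c_*^NT/(2N)$, except with probability $e^{-\Omega(T^2)}=o(1/L)$. The triangle inequality gives (13).

Since $y_j(T)=P_jx_T$ and $\|y\|\ge\sqrt L\,|y|_j$, inequality (13) gives $\|P_jx_T\|=\Omega(T\sqrt L)$. Over the next $n$ steps, the stacked discrepancies equal $\mathcal O_jP_jx_T+\mathbf H_nW'$. Here $\mathcal O_j$ is the injective observability matrix of $(\bar A_j,\bar C_j)$, and $W'$ is fresh noise. By Lemma D.1(b), their norm is at least $\sqrt L$ except with probability $e^{-\Omega(L)}$.

**(e) The last pulse.** By (a) and (d), $\min_{j\ne i}Q_{ij}\ge L$ at the start of the last closing test, except with probability $o(1/L)$. By Lemma 3.5, its pulse has probability $o(1/L)$ and energy $O(L)$. Together with (a)–(c), this proves the third claim, and hence Assumption 1 for small $\delta$. ∎

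## Appendix D: Auxiliary results

**Lemma D.1.** *Let $X\sim\mathcal N(a,\Sigma)$.*

*(a) For $\lambda\ge0$, $\ \mathbb Ee^{-\lambda\|X\|^2/2}\le\det(I+\lambda\Sigma)^{-1/2}$, with equality if $a=0$. Hence $\mathbb P(\|X\|^2\le L)\le e^{\lambda L/2}\det(I+\lambda\Sigma)^{-1/2}$.*

*(b) If $a=0$ and $\operatorname{tr}\Sigma\le V$ with $V>0$, then $\mathbb P(\|X\|^2\ge y)\le\sqrt2\,e^{-y/(4V)}$.*

*Proof.* In (a), the Gaussian integral equals $\det(I+\lambda\Sigma)^{-1/2}\exp(-\frac\lambda2a^\top(I+\lambda\Sigma)^{-1}a)$. In (b), write $\|X\|^2/V=\sum p_l\xi_l^2$ with standard normal $\xi_l$, $p_l\ge0$ and $\sum p_l\le1$. Convexity gives $\mathbb Ee^{\|X\|^2/(4V)}\le\mathbb Ee^{\xi_1^2/4}=\sqrt2$. Both probability bounds follow from Markov's inequality. ∎

**Lemma D.2.** *For any algorithm and any fixed time $t$, with $Z,W$ stacked over times before $t$,*
$$\log\frac{d\mathbb P_i}{d\mathbb P_j}\Big|_{\mathcal F_t}=\tfrac12\|Z\|^2+\langle Z,W\rangle,\qquad\mathbb E_ie^{c\langle Z,W\rangle-c^2\|Z\|^2/2}=1\quad(c\in\mathbb R).$$
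*Moreover, the event that $\theta_j$ is at least as likely as $\theta_i$ at time $t$ and $Q_{ij}(t)\ge L$ has $\mathbb P_i$-probability at most $e^{-L/8}$.*

*Proof.* The residuals of $\theta_i$ and $\theta_j$ are $w_s$ and $z_s+w_s$, which gives the likelihood ratio. The second identity follows by successive conditioning, since $z_s$ is $\mathcal F_s$-measurable. On the stated event, $-\frac12\langle Z,W\rangle-\frac18\|Z\|^2\ge\frac18\|Z\|^2\ge L/8$. Apply Markov's inequality with $c=-\frac12$. ∎

**Lemma D.3.** *For every pair, $\psi_{a+b}(\lambda)\ge\psi_a(\lambda)+\psi_b(\lambda)$ and $\psi_T(1)=O(T)$. For a deterministic input,*
$$\mathbb P_i(Q_{ij}(T)\le L)\le e^{\lambda L/2-\psi_T(\lambda)}.$$
*In particular, this probability is at most $2\sqrt L/\|\mathbf H_T\|$.*

*Proof.* The first $a$ blocks of $\mathbf H_{a+b}W$ equal $\mathbf H_a(w_0,\dots,w_{a-1})$. Given these noises, the remaining blocks are Gaussian with covariance $\mathbf H_b\mathbf H_b^\top$. Lemma D.1(a) gives $e^{-\psi_{a+b}}\le e^{-\psi_a}e^{-\psi_b}$.

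Let $D$ be the $T\times T$ lower shift, $X=I-D\otimes A_i$ and $X'=D\otimes\Delta A$. Then $\mathbf H_T=X'X^{-1}$ and $\det X=1$. Hence
$$e^{2\psi_T(1)}=\det\big(X^\top X+X'^\top X'\big)\le\big((1+\|A_i\|)^2+\|\Delta A\|^2\big)^{nT}.$$
The probability bounds follow from (1) and Lemma D.1(a), the last one with $\lambda=1/L$. ∎

**Lemma D.4 (Marginal pairs).** *As $T\to\infty$,*
$$\|\mathbf H_T\|=\Theta(T^m),\qquad\|\mathbf H_T\|_F^2=O(T^{2m}),\qquad\|\mathbf G_T\|=O(T^k).$$
*If $k=m$, then $\|\mathbf G_T\|=\Theta(T^m)$. There are constants $c,c',h_0>0$ such that*
$$c\,T/h\le\psi_T(h^{-2m})\le c'\,T/h\qquad\text{for all integers }h_0\le h\le T.$$

*Proof.* By partial fractions, $\mathbf H_T$ is a matrix of bounded norm plus finitely many terms $J_\mu^p\otimes E_{\mu p}$. Here $|\mu|=1$, $p\le m$, the matrices $E_{\mu p}$ are fixed, and $J_\mu$ has entries $\mu^{t-1-s}\mathbf 1_{s<t}$.

Conjugation by $\operatorname{diag}(\mu^t)$ shows that $J_\mu$ has the same singular values as $J_1$. Its nonzero singular values are those of the triangular all-ones matrix of size $T-1$:
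$$\sigma_l(J_1)=\Big(2\sin\frac{(2l-1)\pi}{4T-2}\Big)^{-1}\le\frac Tl,\qquad l<T.$$
We use the standard inequalities
$$\sigma_{a+b-1}(XX')\le\sigma_a(X)\sigma_b(X'),\qquad\sigma_{a+b-1}(X+X')\le\sigma_a(X)+\sigma_b(X'),$$
together with $\sigma_l(X\otimes E)\le\|E\|\,\sigma_{\lceil l/n\rceil}(X)$ for $n\times n$ matrices $E$. They give
$$\sigma_l(\mathbf H_T)\le c_1(T/l)^m,\qquad1\le l\le nT,$$
where lower powers are absorbed because $T/l\ge1/n$. This proves both upper bounds on $\mathbf H_T$. The same decomposition of $G$ gives $\|\mathbf G_T\|=O(T^k)$. Comparing a decreasing sum with an integral,
$$\psi_T(h^{-2m})\le\frac T{2h}\int_0^\infty\log\big(1+c_1^2x^{-2m}\big)\,dx=c'\,T/h.$$

For the lower bounds, choose $\mu$ and a complex unit vector $v$ with $E_{\mu m}v\ne0$. The response of $H$ to the input $(\mu^tv)_{t\ge0}$ has transform $H(\zeta)v\,\zeta/(\zeta-\mu)$. This has a pole of order $m+1$ at $\mu$, while its other poles are stable or have order at most $m$. The response is thus $t^m\mu^tv'+O(t^{m-1})$ with $v'\ne0$.

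Over $T$ steps, the response has energy $\Omega(T^{2m+1})$ and the input has energy $T$. A real matrix has the same real and complex operator norm, so $\|\mathbf H_T\|=\Omega(T^m)$. The same argument applies to $G$ when $k=m$.

Finally, $\psi_h(h^{-2m})\ge\frac12\log(1+h^{-2m}\|\mathbf H_h\|^2)$ is bounded away from zero for large $h$. Superadditivity gives $\psi_T(h^{-2m})\ge\lfloor T/h\rfloor\,\psi_h(h^{-2m})\ge c\,T/h$. ∎

**Lemma D.5 (Explosive pairs).** *We have $\|\mathbf H_h\|=e^{\alpha_1h+o(h)}$. Let $\Gamma_h=\sum_{p<h}\bar A^p(\bar A^p)^\top$, and suppose that $\log L=2\rho T+O(1)$ for a fixed $\rho>0$. Then, uniformly in $0\le h\le T$, both $\psi_h(1/L)$ and $\frac12\log\det(I+\Gamma_h/L)$ equal*
$$\sum_{l=1}^q(\alpha_lh-\rho T)_++o(T).$$

*Proof.* We use the theorem of Yamamoto (1967): for any square matrix $X$, $\sigma_l(X^h)^{1/h}$ converges to the $l$-th largest modulus of an eigenvalue of $X$, counted with algebraic multiplicity.

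Let $\Pi_+$ be the spectral projection of $\bar A$ for the eigenvalues outside the unit circle, and let $A_+$ be the restriction of $\bar A$ to its range. Then $\|A_+^{-t}\|$ decays geometrically, and $\|\bar A^t(I-\Pi_+)\|$ grows at most polynomially. Define a block column and a block row by
$$\mathcal O_h=\big(\bar CA_+^{t-h}\big)_{0\le t<h},\qquad\mathcal R_h=\big(A_+^{-1-s}\Pi_+P\big)_{0\le s<h}.$$
Both have bounded norm. For $h\ge n$, their $q$-th singular values are also bounded away from zero. Indeed, $\mathcal R_h$ contains the surjective block $A_+^{-1}\Pi_+P$. The column $\mathcal O_h$ contains $\bar CA_+^{-n},\dots,\bar CA_+^{-1}$, which are jointly injective by observability.

The $(t,s)$ block of $\mathbf H_h-\mathcal O_hA_+^h\mathcal R_h$ is $\bar C\bar A^{t-1-s}(I-\Pi_+)P$ for $s<t$, and $-\bar CA_+^{t-1-s}\Pi_+P$ for $s\ge t$. So this difference has polynomially bounded norm. Likewise, $\Gamma_h=\mathcal C_h\mathcal C_h^\top$ for the block row $\mathcal C_h=(\bar A^{h-1-s}P)_{s<h}$, and $\mathcal C_h-A_+^h\mathcal R_h$ has polynomially bounded norm.

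A perturbation changes each singular value by at most its norm. Yamamoto's theorem therefore shows that, for $X_h=\mathbf H_h$ or $X_h=\mathcal C_h$,
$$\sigma_l(X_h)=e^{\alpha_lh+o(h)}\quad(l\le q),\qquad\sigma_l(X_h)\le\operatorname{poly}(h)\quad(l>q).$$

Each quantity in the lemma equals $\sum_l\frac12\log(1+\sigma_l(X_h)^2/L)$. The terms with $l>q$ total at most $\operatorname{poly}(T)/L=o(1)$. For $h\ge\sqrt T$, each term with $l\le q$ equals $(\alpha_lh-\rho T)_++o(T)$, uniformly in $h$. For $h<\sqrt T$, all singular values are at most $e^{O(\sqrt T)}$, so the sum is $o(1)$, and the claimed main term vanishes for large $T$. ∎
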